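# EXACT NORMALIZATION IN THE ISOTROPIC GAUSSIAN WORD EMBEDDING MODEL: SHARP THRESHOLDS AND FAILURE FOR HALF REFLECTIONS

Claude

*Autonomous unpublished manuscript*

**Key words:** word embeddings, partition function, WORD2VEC, random kernel matrices, positive solutions, sharp thresholds.

**AMS Mathematics Subject Classification:** 68T50, 60B20.

**Abstract.** We ask whether convergence of the WORD2VEC partition function can be improved to exact constancy over the vocabulary, which symmetric co-occurrence laws require. The $n$ word vectors are independent isotropic Gaussians with mean squared length at most one, and their dimension $d$ tends to infinity. Context vectors arise by flipping signs, and unigram probabilities may be chosen after seeing the vectors. If $d/2+O(\sqrt d)$ signs are flipped and $n\to\infty$, then with high probability no choice works. If the flipped fraction stays away from one half, constancy is attainable in exactly two ranges of $n$, with sharp endpoints of orders $d/\ln d$, $d\ln d$ and $d^{3/2}/\sqrt{\ln d}$. For polynomial $n\ge d^{3/2+\varepsilon}$ we find the asymptotics of the least possible variance over the vocabulary. In this setting, exact consistency excludes the conjectured half reflection instead of implying it.

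## 1 Introduction and main results

A static word embedding assigns a vector to each word and predicts neighbouring words from exponentials of inner products. The sum that turns these exponentials into probabilities is the partition function. Much of the theory of such embeddings rests on this sum being nearly independent of the word or context [1, 2, 3, 13], because inner products can then be read as pointwise mutual information.

We start from the paper of K. Mynbaev and Zh. Assylbekov [14]. They prove that the partition function of a Gaussian model tends to 1 as the dimension grows. They present this as the missing step towards a conjecture from [3]: context vectors are word vectors with about half of the signs flipped.

For isotropic vectors we study how far this convergence can be improved. The answer depends on the number of flipped signs, and one half turns out to be the unfavourable choice.

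### 1.1 Notation

Vectors and matrices are set in bold. The symbol $\|\cdot\|$ means the Euclidean norm of a vector or tensor and the operator norm of a matrix. Inequalities between vectors are coordinatewise. We put
$$\mathbf 1=(1,\dots,1)^\top\in\mathbb R^n,\qquad \mathbf u=\mathbf 1/\sqrt n,\qquad \boldsymbol\Pi=\mathbf I-\mathbf u\mathbf u^\top .$$

All limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to 1. The letters $c,C$ are positive constants and $L$ is a nonrandom factor of size $d^{o(1)}$. All three may change from line to line. In proofs, bounds on random quantities hold w.h.p. and simultaneously for all words, unless a moment is indicated.

### 1.2 Word modelling and the normalization problem

In the model of [3, 14], each word $i\in\{1,\dots,n\}$ has a unigram probability $p_i>0$, a word vector $\mathbf w_i\in\mathbb R^d$ and a context vector $\mathbf c_i=\mathbf Q\mathbf w_i$. The $\mathbf w_i\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ are independent and $\mathbf Q$ is orthogonal. Word $i$ appears near word $j$ with probability
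$$p(i\mid j)=\frac{p_i e^{\mathbf w_j^\top\mathbf c_i}}{Z_j},\qquad Z_j=\sum_{i=1}^n p_i e^{\mathbf w_j^\top\mathbf c_i}.$$
The theorem of [14] states that $\mathbb E[Z_j]\to1$ and $\mathbb V[Z_j]\to0$ when $\|\boldsymbol\Sigma\|=o(d^{-2})$.

The dataset in [14] records each pair of neighbours in both orders. The model can therefore be the law of such data only if
$$p_j\,p(i\mid j)=p_i\,p(j\mid i)\quad\text{for all } i,j. \tag{1.1}$$
By Lemma 2.1, for $n\ge3$ this almost surely amounts to two requirements: $\mathbf Q$ is symmetric, and $Z_1=\dots=Z_n$ exactly.

We give the model as much freedom as possible to meet the second requirement, by letting $\mathbf p$ depend on the vectors. Our object is the event
$$\mathcal E=\{\text{some probability vector }\mathbf p>0\text{ gives }Z_1=\dots=Z_n\}.$$

### 1.3 Main results

The quantities $n\ge2$, $s$ and $\mathbf Q$ below are nonrandom and may change with $d$.

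**Assumption 1.** The word vectors are independent and $\mathbf w_i\sim\mathcal N(\mathbf 0,\frac sd\mathbf I)$, where $0<s\le1$.

The case $s=1$ is the model of [3], and $s=o(1/d)$ is the isotropic case of [14].

**Assumption 2.** $\mathbf c_i=\mathbf Q\mathbf w_i$, where $\mathbf Q$ is diagonal with diagonal entries $\pm1$.

By isotropy this covers all symmetric orthogonal matrices. We put $\theta=\operatorname{Tr}(\mathbf Q)/d$, so the fraction of flipped signs is $(1-\theta)/2$.

**Theorem 1.1.** *Under Assumptions 1 and 2, let $\operatorname{Tr}(\mathbf Q)=O(\sqrt d)$ and let $n\to\infty$ at any rate. Then $P(\mathcal E)\to0$.*

Every other fixed fraction behaves differently. Put
$$\mu=\frac{e^{s\theta}-1}{s},\qquad \gamma=\frac{e^{s\theta}-1-s\theta}{s^2},$$
$$n_1=\frac{\mu^2d}{2\ln d},\qquad n_2=2d\ln d,\qquad n_3=\gamma\, d^{3/2}\sqrt{\frac{2}{3\ln d}} .$$

**Theorem 1.2.** *Under Assumptions 1 and 2, let $\liminf|\theta|>0$ and fix $\varepsilon\in(0,1)$.*

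*(i) If $n\le(1-\varepsilon)n_1$ or $(1+\varepsilon)n_2\le n\le(1-\varepsilon)n_3$, then $P(\mathcal E)\to1$.*

*(ii) If $(1+\varepsilon)n_1\le n\le(1-\varepsilon)n_2$ or $n\ge(1+\varepsilon)n_3$, then $P(\mathcal E)\to0$.*

For larger vocabularies of polynomial size we also find how close to constant the partition function can be made.

**Theorem 1.3.** *Under Assumptions 1 and 2, let $d^{3/2+\varepsilon}\le n\le d^{C}$ with fixed $\varepsilon,C>0$. Put $\bar Z=\frac1n\sum_jZ_j$. Then, with the minimum taken over all probability vectors,*
$$\frac{2d^3}{s^4}\,\min_{\mathbf p}\ \frac1n\sum_{j=1}^n(Z_j-\bar Z)^2\xrightarrow{p}1 .$$

In the regime of [14] we have $n_1\sim\theta^2d/(2\ln d)$ and $n_3\sim\theta^2d^{3/2}/\sqrt{6\ln d}$. For any fixed flipped fraction other than one half, including $\mathbf Q=\mathbf I$, Theorem 1.2(i) then gives models that satisfy (1.1) exactly. Their common partition function tends to 1 in probability, since all the exponents tend to zero uniformly. So symmetry and convergence together do not imply the conjecture.

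Theorem 1.1 shows more: for growing vocabularies the conjectured reflection is w.h.p. incompatible with (1.1). By conditioning, the same holds for the independent random signs used in [3].

These statements concern the generative model, not the empirical quality of trained tied vectors. We do not treat anisotropic $\boldsymbol\Sigma$. For $\sqrt d\ll|\operatorname{Tr}(\mathbf Q)|\ll d$ we obtain only Theorem 1.3 and Lemma 3.2.

We know of no earlier result on the probability of $\mathcal E$. Khalife et al. [13] show that the relation between mutual information and inner products in [2] cannot be exact. Their obstruction is positive semidefiniteness, which is absent when $\mathbf Q$ is indefinite. Mathematically the closest work is that of Bizeul and Najim [6], who find a $\sqrt{2\ln n}$ threshold for positivity of the solution of a linear system with independent Gaussian coefficients. The same extreme value mechanism underlies $n_1$ and $n_2$, although our coefficients are dependent. The threshold $n_3$ comes from the unequal lengths of the word vectors. In Theorem 1.1 the system has no dominant diagonal, so a perturbation argument is not available.

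Section 2 reduces the problem to a linear system and collects auxiliary results. The proofs then have three parts.

(i) For large $n$ we construct one contrast of $Z_1,\dots,Z_n$ that is positive for every $\mathbf p$ (Section 3).

(ii) For half reflections with $n$ slightly larger than $d$, we show that a positive solution would be nearly sparse, and that nearly sparse solutions do not exist (Section 4).

(iii) For the other reflections we approximate the solution in every coordinate (Section 5).

## 2 Auxiliary statements

The first lemma is an instance of Kolmogorov's cycle criterion. Approximate symmetry of $\mathbf Q$ is derived in [3].

**Lemma 2.1.** *Let Assumption 1 hold, let $n\ge3$, and let $\mathbf Q$ be a nonrandom orthogonal matrix. Almost surely, a probability vector $\mathbf p>0$ satisfies (1.1) if and only if $\mathbf Q=\mathbf Q^\top$ and $Z_1=\dots=Z_n$.*

*Proof.* Condition (1.1) reads $\mathbf w_j^\top(\mathbf Q-\mathbf Q^\top)\mathbf w_i=\ln Z_j-\ln Z_i$. Sum over $(i,j)=(1,2),(2,3),(3,1)$. The right side vanishes. If $\mathbf Q\ne\mathbf Q^\top$, the left side is a nonzero polynomial in the vectors and almost surely does not vanish. If $\mathbf Q=\mathbf Q^\top$, the condition is $Z_i=Z_j$. □

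From now on Assumptions 1 and 2 hold. Put
$$\mathbf x_i=\mathbf w_i/\sqrt s,\qquad \mathbf g_i=\sqrt d\,\mathbf x_i,\qquad \rho_i=\|\mathbf x_i\|^2,\qquad r_i=\rho_i-1 .$$
Let $\mathbf X$ have rows $\mathbf x_i^\top$ and let $\mathbf A=\mathbf X\mathbf Q\mathbf X^\top$. Limits can be checked along subsequences. We may therefore assume that $s$, $\theta$, $n$, $\ln n/\ln d$ and $n/d$ have limits, possibly infinite, and that $n$ stays in one of the ranges considered. We write $\omega=\lim n/d$.

Besides the Efron–Stein, Gaussian Poincaré and Lévy concentration inequalities [7], we use the following standard facts.

**(F1)** A polynomial $f$ of bounded degree in Gaussian variables satisfies $\|f\|_{L^k}\le k^C\|f\|_{L^2}$ for $k\ge2$ [11, Chapter 5]. Hence the maximum of $|f|/\|f\|_{L^2}$ over $d^C$ such polynomials is at most $L$, both w.h.p. and in each fixed moment. The same holds for conditional $L^2$ norms.

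**(F2)** The singular values of an $N\times M$ standard Gaussian matrix, $N\ge M$, are within $\sqrt M+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [17, Corollary 5.35].

**(F3)** If $\mathbf B$ has $N$ independent rows $\mathbf B_i$ with common second moment matrix $\mathbf S$, then $\mathbb E\|\mathbf B\|^2\le2N\|\mathbf S\|+C\ln(2N)\,\mathbb E\max_i\|\mathbf B_i\|^2$ [17, Theorem 5.48].

**(F4)** Let $n\to\infty$ and $n\le d^C$. The least coordinate of a uniform unit vector in $\mathbf u^\perp$ is $-(1+o(1))\sqrt{2\ln n/n}$. By Cramér's moderate deviation theorem, $\max_ir_i=(2+o(1))\sqrt{\ln n/d}$.

Let $\psi(a)=(e^{sa}-1-sa)/s^2$ and $\mathbf R=(\psi(A_{ij}))$. Note that $\gamma=\psi(\theta)$ has order $\theta^2$ and $\mu=\theta+s\gamma$ has order $\theta$. The vector of partition functions is
$$\mathbf Z=\mathbf 1+s\mathbf A\mathbf p+s^2\mathbf R\mathbf p. \tag{2.1}$$
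As in El Karoui's expansion of kernel matrices [9], define $\boldsymbol\Delta$ by
$$\mathbf R=\gamma\mathbf I+\frac{\mathbf 1\mathbf 1^\top+\mathbf r\mathbf 1^\top+\mathbf 1\mathbf r^\top}{2d}+\boldsymbol\Delta. \tag{2.2}$$
Then $\mathcal E$ occurs exactly when the homogeneous system
$$\boldsymbol\Pi\Big[(s^{-1}\mathbf A+\gamma\mathbf I+\boldsymbol\Delta)\mathbf p+\frac{\mathbf 1^\top\mathbf p}{2d}\,\mathbf r\Big]=\mathbf 0 \tag{2.3}$$
has a positive solution.

Consider the kernels
$$K_2(\mathbf x,\mathbf x')=(\mathbf x^\top\mathbf Q\mathbf x')^2-\|\mathbf x\|^2\|\mathbf x'\|^2/d,\qquad K_3(\mathbf x,\mathbf x')=(\mathbf x^\top\mathbf Q\mathbf x')^3 .$$
Let $\mathbf N_l$ have zero diagonal and off-diagonal entries $K_l(\mathbf x_i,\mathbf x_j)$. For $n\le d^C$, (F1) bounds $|r_i|$, $|A_{ii}-\theta|$ and $|A_{ij}|$, $i\ne j$, by $L/\sqrt d$. Taylor's formula gives
$$\boldsymbol\Delta=\tfrac12\mathbf N_2+\tfrac s6\mathbf N_3+\mathbf F+\mathbf D,\qquad |F_{ij}|\le\frac L{d^2},\qquad \|\mathbf D\|\le L\Big(\frac{|\theta|}{\sqrt d}+\frac1d\Big), \tag{2.4}$$
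where $\mathbf D$ is diagonal and $\mathbf F$ has zero diagonal. In particular $|\Delta_{ij}|\le L/d$ for $i\ne j$.

The next lemma uses decoupling, in the manner of [12].

**Lemma 2.2.** *Let $n\le d^C$ and $\delta=d^{-1/2}+\sqrt n/d+n/d^2$.*

*(i) For $l=2,3$ we have $(\mathbb E\|\mathbf N_l\|^2)^{1/2}\le L(\sqrt n\,d^{-l/2}+n/d^2)$. Consequently $\|\boldsymbol\Delta\|\le L\delta$ w.h.p.*

*(ii) If for each $i$ the vector $\mathbf v^{(i)}=(v^{(i)}_k)_{k\ne i}$ is a function of $(\mathbf x_k)_{k\neq i}$, then w.h.p., for all $i$,*
$$\Big|\sum_{k\ne i}\Delta_{ik}v_k^{(i)}\Big|\le L\Big(\frac1d+\frac{\sqrt n}{d^2}\Big)\|\mathbf v^{(i)}\| .$$

*Proof.* Put $\phi_2(\mathbf g)=\mathbf g\mathbf g^\top-\|\mathbf g\|^2\mathbf I/d$ and $\phi_3(\mathbf g)=\mathbf g^{\otimes3}$, viewed as vectors. Then
$$K_l(\mathbf x_i,\mathbf x_j)=d^{-l}\langle\phi_l(\mathbf g_i),\mathbf Q^{\otimes l}\phi_l(\mathbf g_j)\rangle .$$
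Let $\mathbf S_l$ be the second moment matrix of $\phi_l(\mathbf g_1)$. Wick's formula gives $\|\mathbf S_2\|\le2$. For a symmetric tensor $\mathbf T$ it also gives
$$\mathbb E\langle\mathbf T,\mathbf g_1^{\otimes3}\rangle^2=6\|\mathbf T\|^2+9\sum_b\Big(\sum_aT_{aab}\Big)^2\le(6+9d)\|\mathbf T\|^2 .$$
So $d^{-l}\|\mathbf S_l\|\le Cd^{-2}$ in both cases.

Let $\boldsymbol\Gamma_l$ have entries $\mathbb E_{\mathbf x}[K_l(\mathbf x,\mathbf x_j)K_l(\mathbf x,\mathbf x_k)]$, where $\mathbf x$ is an independent copy of $\mathbf x_1$. This is the Gram matrix of the independent vectors $d^{-l}\mathbf S_l^{1/2}\mathbf Q^{\otimes l}\phi_l(\mathbf g_j)$. Their second moment matrix has norm at most $Cd^{-4}$. Their squared lengths are $\mathbb E_{\mathbf x}K_l(\mathbf x,\mathbf x_j)^2\le C\rho_j^ld^{-l}$. By (F3),
$$\mathbb E\|\boldsymbol\Gamma_l\|\le L(nd^{-4}+d^{-l}). \tag{2.5}$$

(i) The matrix $\mathbf N_l$ is four times the average, over all $S\subset\{1,\dots,n\}$, of its $S\times S^c$ block padded with zeros. Given $(\mathbf x_k)_{k\notin S}$, the rows of this block are independent, and their second moment matrix is a principal submatrix of $\boldsymbol\Gamma_l$. By (F3) and (F1), the expected squared norm of the block is at most $2n\mathbb E\|\boldsymbol\Gamma_l\|+Lnd^{-l}$. Now use (2.5) and (2.4).

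(ii) Given the other vectors, $\sum_{k\ne i}K_l(\mathbf x_i,\mathbf x_k)v^{(i)}_k$ is a polynomial in $\mathbf x_i$ with second moment at most $\|\boldsymbol\Gamma_l\|\|\mathbf v^{(i)}\|^2$. Apply (F1) and (2.5). The contribution of $\mathbf F$ is bounded by the Cauchy–Schwarz inequality. □

**Lemma 2.3.** *Let $n\to\infty$ and let $\mathbf T$ be a random symmetric $n\times n$ matrix whose law is invariant under orthogonal conjugation. Suppose that its empirical spectral distribution converges in probability to a nonrandom law that is not a point mass. Let $t>0$ and $\eta=o(t)$ be nonrandom, and suppose that the fraction of eigenvalues in $[-t,t]$ tends to zero in probability. Then w.h.p. no unit vector $\mathbf p\ge0$ satisfies $\|\boldsymbol\Pi\mathbf T\mathbf p\|\le\eta$.*

*Proof.* Let $V_0$ be spanned by the eigenvectors with eigenvalues in $[-t,t]$. Let $\mathbf T^+$ vanish on $V_0$ and invert $\mathbf T$ on $V_0^\perp$. Put $V=V_0+\mathbb R\,\mathbf T^+\mathbf u$. Any $\mathbf p$ as in the statement is within $\eta/t=o(1)$ of $V$.

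*Step 1.* We show that $\operatorname{dist}(\mathbf u,V)\ge c$. The coordinates $u_k$ of $\mathbf u$ in an eigenbasis may be taken uniform on the sphere and independent of the eigenvalues $\lambda_k$. We have
$$\operatorname{dist}(\mathbf u,V)^2=\min_a\sum_{|\lambda_k|>t}u_k^2\,(\lambda_k-a)^2/\lambda_k^2 .$$
Choose two disjoint compact intervals whose interiors have positive limiting mass. For every $a$, the ratio $|\lambda-a|/|\lambda|$ exceeds a fixed positive constant on one of them. On each interval the sum of $u_k^2$ over the eigenvalues outside $[-t,t]$ is bounded below. This proves the claim.

*Step 2.* Fix $b>1$. On the unit sphere of $\mathbf u^\perp$ consider $\mathbf v\mapsto\|(\mathbf v+b\mathbf u)_-\|$, the norm of the negative part. This function is 1-Lipschitz. At a uniform point it converges in probability to $\kappa=(\mathbb E(\xi+b)_-^2)^{1/2}>0$, where $\xi\sim\mathcal N(0,1)$.

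The subspace $\boldsymbol\Pi V$ has dimension $o(n)$ and, given its dimension, is uniformly distributed in $\mathbf u^\perp$. Lévy's inequality and a $\kappa/4$-net of size $e^{o(n)}$ show that the function is at least $\kappa/2$ on the unit sphere of $\boldsymbol\Pi V$.

If $\|\boldsymbol\Pi\mathbf p\|\ge1/b$, then $\mathbf v=\boldsymbol\Pi\mathbf p/\|\boldsymbol\Pi\mathbf p\|$ is within $o(1)$ of that sphere, while $\mathbf v+b\mathbf u\ge\mathbf p/\|\boldsymbol\Pi\mathbf p\|\ge0$. This is impossible. Hence $\|\mathbf p-\mathbf u\|\le2/b$, which contradicts Step 1 for large $b$. □

**Lemma 2.4.** *Let $n\to\infty$.*

*(i) If $0<\omega<\infty$, the empirical spectral distribution of $\mathbf A$ converges in probability to a law with mass $(1-1/\omega)_+$ at zero and no other atoms. In particular, an interval shrinking to a point contains $o(n)$ nonzero eigenvalues w.h.p.*

*(ii) If $\omega=0$ and $\operatorname{Tr}(\mathbf Q)=O(\sqrt d)$, the empirical spectral distribution of $\sqrt{d/n}\,\mathbf A$ converges in probability to a semicircle law.*

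*Proof.* Splitting the coordinates by sign gives $\mathbf A=\mathbf X_+\mathbf X_+^\top-\mathbf X_-\mathbf X_-^\top$. The two terms are independent and orthogonally invariant, so the limit is the free convolution of their limits [15].

In case (i) these are rescaled Marchenko–Pastur laws, one of them reflected and one possibly degenerate. Their only atoms are at zero and equal the limiting relative dimensions of the kernels. The atoms of a free convolution $\nu\boxplus\nu'$ are the points $a+a'$ with $\nu\{a\}+\nu'\{a'\}>1$, and the mass of such an atom is the excess over 1 [5]. This gives the stated mass, which is accounted for by the $(n-d)_+$ zero eigenvalues of $\mathbf A$.

In case (ii) each term, centred and multiplied by $\sqrt{d/n}$, has a semicircle limit [4]. The total centring is $\theta\sqrt{d/n}\to0$. □

## 3 Large vocabularies and the lower bound in Theorem 1.3

Let $\mathbf B$ have rows $\mathbf b_i^\top=(1,\mathbf g_i^\top)$, let $\mathbf P$ be the orthogonal projection onto its column space, and put $\mathbf y=\mathbf r-\mathbf P\mathbf r$. Then $\mathbf y^\top\mathbf 1=0$ and $\mathbf A\mathbf y=\mathbf 0$. By (2.1), for every probability vector $\mathbf p$,
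$$\mathbf y^\top\boldsymbol\Pi\mathbf Z=s^2\,\mathbf p^\top\mathbf R\mathbf y. \tag{3.1}$$

**Lemma 3.1.** *Let $d^\varepsilon(d+\theta^2d^{3/2})\le n\le d^C$ with fixed $\varepsilon>0$. Then w.h.p. $\|\mathbf P\mathbf r\|\le L$, $\|\mathbf y\|^2=(2+o(1))n/d$, and $(\mathbf R\mathbf y)_i=(1+o(1))n/d^2$ uniformly in $i$.*

*Proof.* By (F2), $\|\mathbf B^\top\mathbf B/n-\mathbf I\|=o(1)$. Since $\mathbb E[r_i\mathbf b_i]=\mathbf 0$ and $\mathbb E\|r_i\mathbf b_i\|^2\le C$, we have $\|\mathbf B^\top\mathbf r\|\le L\sqrt n$. Both bounds survive the deletion of any one word, because $\|\mathbf b_i\|^2\le2d$ and $|r_i|\le L/\sqrt d$. Thus $\|\mathbf P\mathbf r\|\le L$. Chebyshev's inequality gives $\|\mathbf r\|^2=(2+o(1))n/d$, and the second claim follows.

Let $\boldsymbol\beta^{(i)}$ be the least squares coefficient of $\mathbf r$ on $\mathbf B$ computed without word $i$, and put $\mathbf y^{(i)}=\mathbf r-\mathbf B\boldsymbol\beta^{(i)}$. Only the $i$-th coordinate of $\mathbf y^{(i)}$ depends on $\mathbf x_i$. We have $\|\boldsymbol\beta^{(i)}\|\le L/\sqrt n$, so $|y^{(i)}_i|\le L/\sqrt d$ by (F1). The normal equations give
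$$\mathbf y=\mathbf y^{(i)}-y_i^{(i)}\,\mathbf P\mathbf e_i,\qquad \|\mathbf P\mathbf e_i\|^2=P_{ii}\le Cd/n, \tag{3.2}$$
where $\mathbf e_i$ is the $i$-th coordinate vector. Hence $\|\mathbf y-\mathbf y^{(i)}\|\le L/\sqrt n$ and $|y_i|\le L/\sqrt d$.

By (2.2) and $\mathbf r^\top\mathbf y=\|\mathbf y\|^2$,
$$(\mathbf R\mathbf y)_i=\frac{\|\mathbf y\|^2}{2d}+(\gamma+D_{ii})y_i+\sum_{k\ne i}\Delta_{ik}y_k .$$
The first term is $(1+o(1))n/d^2$. The second is at most $L(\theta^2+1/d)/\sqrt d=o(n/d^2)$ in absolute value. In the third, replacing $\mathbf y$ by $\mathbf y^{(i)}$ costs at most $L/d$. Lemma 2.2(ii) bounds what remains by $L(1/d+\sqrt n/d^2)\sqrt{n/d}$. Both quantities are $o(n/d^2)$. □

*Proof of Theorem 1.3.* By (3.1) and Lemma 3.1, simultaneously for all probability vectors,
$$\|\boldsymbol\Pi\mathbf Z\|\ge(1+o(1))\frac{s^2n}{d^2\|\mathbf y\|}=(1+o(1))\,s^2\sqrt{\frac n{2d^3}} .$$

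For the opposite bound let $\mathbf q$ be the projection of $\mathbf 1$ onto $\ker\mathbf X^\top$. Apply (3.2) to the regression of $\mathbf 1$ on $\sqrt d\,\mathbf X$. Its leave-one-out coefficients have norm at most $L\sqrt{d/n}$, so $q_i=1+o(1)$ for all $i$. Thus $\mathbf p=\mathbf q/\mathbf 1^\top\mathbf q$ is a probability vector with $\mathbf A\mathbf p=\mathbf 0$ and $\|\mathbf p\|\le2/\sqrt n$. By (2.1), (2.2) and Lemma 2.2,
$$\|\boldsymbol\Pi\mathbf Z\|\le s^2\Big(\frac{\|\mathbf r\|}{2d}+\frac{C+L\delta}{\sqrt n}\Big)=(1+o(1))\,s^2\sqrt{\frac n{2d^3}} .\qquad\square$$

We now remove the upper bound on $n$.

**Lemma 3.2.** *If $n\ge d^\varepsilon(d+\theta^2d^{3/2})$ with fixed $\varepsilon>0$, then $P(\mathcal E)\to0$.*

*Proof.* For $n\le d^5$ use (3.1) and Lemma 3.1. For larger $n$ let $C_0$ be a large absolute constant.

1) Let $d^5<n\le e^{C_0d}$. Then $0<\|\mathbf x_i\|\le C_1$ for all $i$, with a constant $C_1$. Build $\mathbf y$ and $\mathbf P$ from the first $N=d^5$ words and extend $\mathbf y$ by zeros. Identity (3.1) still holds, and $(\mathbf R\mathbf y)_i=f(\mathbf Q\mathbf x_i)$, where
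$$f(\mathbf v)=\sum_{j\le N}y_j\psi(\mathbf v^\top\mathbf x_j)=N\,\mathbb E[r_1\psi(\mathbf v^\top\mathbf x_1)]+\sum_{l\ge2}\frac{s^{l-2}}{l!}\langle\mathbf T_l-\mathbf T_l',\mathbf v^{\otimes l}\rangle,$$
$$\mathbf T_l=\sum_{j\le N}\big(r_j\mathbf x_j^{\otimes l}-\mathbb E[r_j\mathbf x_j^{\otimes l}]\big),\qquad \mathbf T_l'=\sum_{j\le N}(\mathbf P\mathbf r)_j\,\mathbf x_j^{\otimes l}.$$
Here $\mathbb E\|\mathbf T_l\|\le(N\,\mathbb E[r_1^2\rho_1^l])^{1/2}\le C\sqrt N(4l)^{l/2}$. Since $\|\mathbf P\mathbf r\|\le L$ and $\|\mathbf x_j\|\le2$ for $j\le N$, we also have $\|\mathbf T'_l\|\le L\sqrt N\,2^l$ for all $l$. By Markov's inequality,
$$\sum_{l\ge2}\frac{C_1^{l-2}}{l!}\|\mathbf T_l-\mathbf T_l'\|\le L\sqrt N .$$
A Gaussian integration gives $\mathbb E[r_1\psi(\mathbf v^\top\mathbf x_1)]=d^{-2}\|\mathbf v\|^2e^{s^2\|\mathbf v\|^2/(2d)}$. Therefore
$$f(\mathbf v)\ge\|\mathbf v\|^2(d^3-Ld^{5/2})>0\quad\text{for all }0<\|\mathbf v\|\le C_1,$$
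and (3.1) excludes $\mathcal E$.

2) Let $n>e^{C_0d}$. Take a $1/2$-net of the unit sphere with at most $5^d$ points. Consider the balls of radius $1/8$ around these points and around the origin. Each contains $\mathbf x_1$ with probability at least $e^{-Cd}$. For large $C_0$, w.h.p. each therefore contains some $\mathbf x_i$.

Every unit vector has inner product at least $3/8$ with one of the sample points near the net. Hence the convex hull of these points contains the sample point $\mathbf x_j$ near the origin. For $\mathbf p>0$ the function $\mathbf x\mapsto\sum_ip_ie^{s\mathbf x^\top\mathbf Q\mathbf x_i}$ is strictly convex, so $Z_j<\max_kZ_k$. □

## 4 Half reflections in Theorem 1.1

In this section $\theta=O(d^{-1/2})$ and $n\to\infty$. Thus $\gamma\le C/d$, and $\|\mathbf D\|\le L/d$ in (2.4).

Suppose first that $\omega\le1$. By (2.4) and Lemma 2.2, a unit solution of (2.3) satisfies
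$$\|\boldsymbol\Pi\mathbf A\mathbf p\|\le\gamma+\|\boldsymbol\Delta\|+\frac{\sqrt n\,\|\mathbf r\|}{2d}\le\frac{L\sqrt n}{d}.$$
The matrix $\mathbf T=\sqrt{d/n}\,\mathbf A$ has an atomless limiting spectrum by Lemma 2.4. Lemma 2.3 with $t=d^{-1/4}$ and $\eta=L/\sqrt d$ gives $P(\mathcal E)\to0$.

If $\lim\ln n/\ln d>1$, Lemma 3.2 applies. It remains to treat the range
$$(1+c)d\le n\le Ld. \tag{4.1}$$

Put $\mathbf Y=\sqrt{d/n}\,\mathbf X$, $\mathbf H=d(2n)^{-1/2}\mathbf N_2$, $\mathbf v=\sqrt{d/n}\,\mathbf r$, $\eta=d^{-1/20}$ and
$$\mathbf M=\begin{pmatrix}\mathbf H&\mathbf Y\\\mathbf Y^\top&\mathbf 0\end{pmatrix},\qquad \mathbf G=(\mathbf M-\mathrm i\eta\mathbf I)^{-1}.$$
We extend $\mathbf u$ and $\mathbf v$ by zeros to $\mathbb R^{n+d}$. The next lemma uses the resolvent method, which was applied to spectra of kernel matrices in [8].

**Lemma 4.1.** *Under (4.1), w.h.p.*
$$\mathbf u^\top\mathbf G\mathbf u=\mathrm i\sqrt{1-d/n}+O(\eta),\qquad \mathbf u^\top\mathbf G\mathbf v=O(\eta).$$

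*Proof.* Let $\boldsymbol\xi$ be the first column of $\mathbf M$, whose first entry is zero. Let $\mathbf G'$ be the resolvent of the minor without word 1, padded with zeros. Schur's formulas give
$$G_{11}=-\frac1{\mathrm i\eta+\boldsymbol\xi^\top\mathbf G'\boldsymbol\xi},\qquad \mathbf G-\mathbf G'=G_{11}\boldsymbol\zeta\boldsymbol\zeta^\top,\qquad \boldsymbol\zeta=\mathbf e_1-\mathbf G'\boldsymbol\xi. \tag{4.2}$$

*Step 1.* The remaining entries of $\boldsymbol\xi$ are
$$(2n)^{-1/2}\big[(\mathbf g_1^\top\mathbf Q\mathbf x_k)^2-\rho_k\|\mathbf g_1\|^2/d\big],\qquad 2\le k\le n,$$
followed by $\mathbf g_1/\sqrt n$. Given $\mathbf x_2,\dots,\mathbf x_n$, they have mean zero and covariance $n^{-1}\operatorname{diag}(\boldsymbol\Gamma,\mathbf I_d)$, where
$$\Gamma_{jk}=(\mathbf x_j^\top\mathbf x_k)^2-\rho_j\rho_k/d .$$
Lemma 2.2(i) with $\mathbf Q=\mathbf I$, together with (F1) for the diagonal, gives $\mathbb E\|\boldsymbol\Gamma-\mathbf I\|^2\le L/d$.

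The Jacobian $\mathbf J$ of $\boldsymbol\xi$ with respect to $\mathbf g_1$ satisfies
$$\sqrt n\,\|\mathbf J\|\le1+\sqrt2\,\|\mathbf X\|\max_{k\ge2}|\mathbf g_1^\top\mathbf Q\mathbf x_k|+\sqrt2\,\|\boldsymbol\rho\|\|\mathbf g_1\|/d .$$
By (F1), (F2) and (4.1), all fixed moments of $\sqrt d\,\|\mathbf J\|$ and $\|\boldsymbol\xi\|$ are at most $L$. The same holds for $\|\boldsymbol\Gamma\|$, which is bounded by its largest absolute row sum.

Let $\mathbf W$ be a matrix that does not depend on $\mathbf x_1$, with $\|\mathbf W\|\le1/\eta$. The gradient of $\boldsymbol\xi^\top\mathbf W\boldsymbol\xi$ in $\mathbf g_1$ has norm at most $2\|\mathbf J\|\|\boldsymbol\xi\|/\eta$. Its conditional mean is within $\|\boldsymbol\Gamma-\mathbf I\|/\eta$ of $\operatorname{Tr}(\mathbf W)/n$. The Poincaré inequality yields
$$\big\|\boldsymbol\xi^\top\mathbf W\boldsymbol\xi-\operatorname{Tr}(\mathbf W)/n\big\|_{L^2}\le L\eta^{-1}d^{-1/2}. \tag{4.3}$$

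*Step 2.* Let $m$ and $\tilde m$ be the expected traces of the upper $n\times n$ and lower $d\times d$ blocks of $\mathbf G$, both divided by $n$. They have nonnegative imaginary parts, and $m=\mathbb E[G_{11}]$.

The matrix $\mathbf G-\mathbf G'$ has rank one and norm at most $2/\eta$. By the Efron–Stein inequality, the corresponding normalized traces of $\mathbf G'$ are within $C/(\eta\sqrt n)$ of $m$ and $\tilde m$ in $L^2$. The denominator in (4.2) has imaginary part at least $\eta$. So (4.3) shows that $G_{11}$ is within $L\eta^{-3}d^{-1/2}$ of $-(\mathrm i\eta+m+\tilde m)^{-1}$ in $L^2$. Since $L\eta^{-4}d^{-1/2}=o(\eta)$, we get
$$\|G_{11}-m\|_{L^2}\le L\eta^{-3}d^{-1/2},\qquad m(\mathrm i\eta+m+\tilde m)=-1+o(\eta). \tag{4.4}$$

Let $\mathbf P_0$ project onto the last $d$ coordinates. Take the expected trace of the lower block of $\mathbf G(\mathbf M-\mathrm i\eta\mathbf I)=\mathbf I$. Exchangeability of the words and (4.2) give
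$$-\mathbb E\big[G_{11}\,\boldsymbol\xi^\top\mathbf P_0\mathbf G'\boldsymbol\xi\big]-\mathrm i\eta\tilde m=d/n .$$
By (4.3) and (4.4), $-(m+\mathrm i\eta)\tilde m=d/n+o(\eta)$. We eliminate $\tilde m$, using $|m|\le|m+\mathrm i\eta|$:
$$m(m+\mathrm i\eta)=-1+\frac dn\,\frac m{m+\mathrm i\eta}+o(\eta).$$
By (4.1) the right side is bounded and bounded away from zero, and hence so is $m$. Therefore $m^2=-(1-d/n)+O(\eta)$ and $m=\mathrm i\sqrt{1-d/n}+O(\eta)$.

*Step 3.* Let $\mathbf f$ be $\mathbf u$ or $\mathbf v$. In both cases $f_i=\varphi(\mathbf x_i)/\sqrt n$, where $\varphi(\mathbf x_i)$ has bounded moments, and mean 1 or 0 respectively. The variable $\boldsymbol\zeta^\top\mathbf f=f_1-\boldsymbol\xi^\top\mathbf G'\mathbf f$ has mean $\mathbb E[\varphi]/\sqrt n$. By Step 1 and conditional (F1), its $L^4$ norm is at most $L/(\eta\sqrt n)$.

The Efron–Stein inequality and (4.2) give
$$\mathbb V[\mathbf u^\top\mathbf G\mathbf f]\le n\,\mathbb E\big|G_{11}(\boldsymbol\zeta^\top\mathbf u)(\boldsymbol\zeta^\top\mathbf f)\big|^2\le\frac L{n\eta^6}=o(\eta^2).$$
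Exchangeability and (4.4) give
$$\mathbb E[\mathbf u^\top\mathbf G\mathbf f]=\sqrt n\,\mathbb E[G_{11}\boldsymbol\zeta^\top\mathbf f]=m\,\mathbb E[\varphi]+o(\eta).$$
Chebyshev's inequality completes the proof. □

*Proof of Theorem 1.1.* Assume (4.1), and suppose that a unit vector $\mathbf p\ge0$ solves (2.3). By (2.4) and Lemma 2.2, $\|\gamma\mathbf I+\boldsymbol\Delta-\mathbf N_2/2\|\le L/d$. Multiplying (2.3) by $d\sqrt{2/n}$, we find a real $\alpha$ such that
$$\|\mathbf H\mathbf p+\mathbf Y\mathbf a-\alpha\mathbf u+\beta\mathbf v\|\le\frac L{\sqrt d},\qquad \mathbf a=\frac{\sqrt{2n}}s\,\mathbf Q\mathbf Y^\top\mathbf p,\qquad \beta=\frac{\mathbf 1^\top\mathbf p}{\sqrt{2d}} .$$
Here $\|\mathbf H\|$, $\|\mathbf v\|$ and $\beta$ are at most $L$. By (F2), $\|\mathbf Y\|\le C$ and the least singular value of $\boldsymbol\Pi\mathbf Y$ is at least $c$. Applying $\boldsymbol\Pi$ gives $\|\mathbf a\|\le L$, and then $|\alpha|\le L$. In particular,
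$$\|\mathbf Y^\top\mathbf p\|\le L/\sqrt d. \tag{4.5}$$

Thus $\mathbf z=(\mathbf p,\mathbf a)$ satisfies $\|\mathbf z\|\le L$ and $\|\mathbf M\mathbf z-\alpha\mathbf u+\beta\mathbf v\|\le L/\sqrt d$. From $\mathbf z=\mathbf G(\mathbf M\mathbf z-\mathrm i\eta\mathbf z)$ we obtain
$$\mathbf u^\top\mathbf p=\alpha\,\mathbf u^\top\mathbf G\mathbf u-\beta\,\mathbf u^\top\mathbf G\mathbf v-\mathrm i\eta\,\mathbf u^\top\mathbf G\mathbf z+O(L\eta^{-1}d^{-1/2}).$$
We have $\|\mathbf G\mathbf u\|^2=\eta^{-1}\operatorname{Im}(\mathbf u^\top\mathbf G\mathbf u)\le C/\eta$. Now take real parts. Since $\alpha$ is real and $\mathbf u^\top\mathbf G\mathbf u$ is imaginary up to $O(\eta)$, Lemma 4.1 gives $\mathbf u^\top\mathbf p\le L\sqrt\eta$. Because $\mathbf p\ge0$, this says
$$\|\mathbf p\|_1\le L\sqrt{n\eta}\le d^{0.48}.$$

So $\mathbf p$ is nearly sparse, or compressible in the terminology of [16]. Gordon's inequality [10] states that for a fixed set $S$ of unit vectors in $\mathbb R^n$, with probability at least $1-e^{-t^2/2}$,
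$$\inf_{\mathbf p\in S}\sqrt d\,\|\mathbf X^\top\mathbf p\|\ge\sqrt{d-1}-\mathbb E\sup_{\mathbf p\in S}\mathbf h^\top\mathbf p-t,\qquad \mathbf h\sim\mathcal N(\mathbf 0,\mathbf I_n).$$
For the unit vectors with $\|\mathbf p\|_1\le d^{0.48}$, the expectation is at most $d^{0.48}\sqrt{2\ln(2n)}=o(\sqrt d)$. Hence w.h.p. all of them satisfy $\|\mathbf Y^\top\mathbf p\|\ge\frac12\sqrt{d/n}\ge1/L$. This contradicts (4.5). None of the high probability events used depends on $\mathbf p$, so $P(\mathcal E)\to0$. □

## 5 The three thresholds in Theorem 1.2

Now $\gamma$ and $|\mu|$ are bounded and bounded away from zero. Lemma 3.2 settles the case $n>d^{8/5}$.

If $0<\omega<\infty$, take $\mathbf T=\mathbf A+s\gamma\mathbf I$ and $t=sd^{-1/4}$. Since $t<s\gamma$, the eigenvalues of $\mathbf T$ in $[-t,t]$ come from nonzero eigenvalues of $\mathbf A$. By Lemma 2.4 there are $o(n)$ of them. A unit solution of (2.3) satisfies $\|\boldsymbol\Pi\mathbf T\mathbf p\|\le sL/\sqrt d$. So Lemma 2.3 gives $P(\mathcal E)\to0$.

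*Proof of Theorem 1.2.* It remains to consider $n\le d^{8/5}$ with $\omega=0$ or $\omega=\infty$. In this range $\delta\le3d^{-1/5}$ and $\tau:=n/d^{3/2}\le d^{1/10}$.

*Step 1.* We rewrite (2.3) as a well-conditioned system. Put
$$(\alpha,\kappa,\mathbf Y)=\begin{cases}(s,\ 1,\ \mathbf X),&\omega=0,\\ (1,\ sd/n,\ \sqrt{d/n}\,\mathbf X),&\omega=\infty,\end{cases}$$
$$\mathbf K=\begin{pmatrix}\alpha(\gamma\mathbf I+\boldsymbol\Delta)&\mathbf Y&\mathbf u\\\mathbf Y^\top&-\kappa\mathbf Q&\mathbf 0\\\mathbf u^\top&\mathbf 0&0\end{pmatrix},\qquad \mathbf z=\begin{pmatrix}\mathbf q\\\mathbf a\\\lambda\end{pmatrix},\qquad \mathbf b=\begin{pmatrix}-\frac{\alpha n}{2d}\mathbf r\\\mathbf 0\\\sqrt n\end{pmatrix}.$$
Eliminating $\mathbf a$ and $\lambda$ shows that $\mathbf K\mathbf z=\mathbf b$ is (2.3) for $\mathbf q$, normalized by $\mathbf 1^\top\mathbf q=n$. Let $\mathbf K_0$ be $\mathbf K$ with $\boldsymbol\Delta$ replaced by zero. We claim that $\|\mathbf K_0^{-1}\|\le C$, also after the row and column of any one word are deleted.

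If $\omega=0$, (F2) gives $\|\mathbf X\|\le2$ and, applied to $\mathbf X_\pm$, gives $\|\mathbf A-\theta\mathbf I\|=o(1)$. The Schur complement of the block $-\mathbf Q$ is then within $o(1)$ of
$$\begin{pmatrix}\mu\mathbf I&\mathbf u\\\mathbf u^\top&0\end{pmatrix}.$$
This matrix has a bounded inverse. The same is true after a deletion, which leaves $\|\mathbf u\|^2\ge1/2$.

If $\omega=\infty$, the matrix $\mathbf W=(\mathbf Y,\mathbf u)$ has rows of norm $o(1)$ and satisfies $\|\mathbf W^\top\mathbf W-\mathbf I\|=o(1)$. The claim follows because $\mathbf K_0$ is within $o(1)$ of
$$\begin{pmatrix}\gamma\mathbf I&\mathbf W\\\mathbf W^\top&\mathbf 0\end{pmatrix}.$$
In this case also $\|\mathbf K_0\mathbf e_i-\gamma\mathbf e_i\|=o(1)$, so $(\mathbf K_0^{-1})_{ii}=1/\gamma+o(1)$ for $i\le n$.

By Lemma 2.2, $\mathbf K$ is invertible and $\|\mathbf K^{-1}-\mathbf K_0^{-1}\|\le L\delta$, and likewise for the minors. Thus w.h.p. the solution is unique, and $\mathcal E$ occurs exactly when $\mathbf q>0$.

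*Step 2.* Let $\mathbf z^{(i)}=(\mathbf q^{(i)},\mathbf a^{(i)},\lambda^{(i)})$ solve the system with the $i$-th equation and unknown deleted, and let it be zero if that system is singular. It does not depend on $\mathbf x_i$, and its norm is at most $L(1+\tau)\sqrt n$. Write $\mathbf Y_i$ for the $i$-th row of $\mathbf Y$. Schur's formula, with Lemma 2.2(ii) applied to $\sum_{k\ne i}\Delta_{ik}q_k^{(i)}$, gives
$$q_i=(\mathbf K^{-1})_{ii}\Big(b_i-\mathbf Y_i\mathbf a^{(i)}-\frac{\lambda^{(i)}}{\sqrt n}+O\big(L\delta(1+\tau)\big)\Big). \tag{5.1}$$
Here $|b_i|\le L\tau$. For any choice of one vector $\mathbf h^{(i)}$ per word, not depending on $\mathbf x_i$, (F1) gives
$$|\mathbf Y_i\mathbf h^{(i)}|\le L\|\mathbf h^{(i)}\|/\sqrt n. \tag{5.2}$$

*Step 3.* Let $n\le d^{5/4}$, so that $\delta+\tau\le Cd^{-1/4}$. Let $\mathbf q^0$ be the first block of the solution of $\mathbf K_0\mathbf z^0=(\mathbf 0,\mathbf 0,\sqrt n)$. The deleted solutions of the two systems differ by at most $Ld^{-1/4}\sqrt n$ in norm. Subtracting the two versions of (5.1) and using (5.2), we get
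$$\max_i|q_i-q_i^0|\le Ld^{-1/4}.$$

The vector $\mathbf q^0$ is determined by $\boldsymbol\Pi(\mathbf A+s\gamma\mathbf I)\mathbf q^0=\mathbf 0$ and $\mathbf 1^\top\mathbf q^0=n$. Set $\mathbf q^0=\mathbf 1$ if $\mathbf K_0$ is singular. Then the law of $\mathbf q^0-\mathbf 1$ is invariant under rotations of $\mathbf u^\perp$.

To find its length, rotate $\mathbf u$ to $\mathbf e_1$, which preserves the law of $\mathbf X$. Let $\tilde{\mathbf X}$ consist of rows $2,\dots,n$. Then $\|\mathbf q^0-\mathbf 1\|/\sqrt n$ becomes $\|\mathbf v\|$, where
$$(\tilde{\mathbf X}\mathbf Q\tilde{\mathbf X}^\top+s\gamma\mathbf I)\mathbf v=-\tilde{\mathbf X}\mathbf Q\mathbf x_1 .$$

If $\omega=0$, the matrix on the left is $\mu\mathbf I+o(1)$, and $\|\tilde{\mathbf X}\mathbf Q\mathbf x_1\|^2$ has the law of $\rho_1\chi^2_{n-1}/d$. For bounded $n$ this gives $\mathbf q\to\mathbf 1$, as required. For $n\to\infty$ it gives $\|\mathbf v\|^2=(1+o(1))n/(\mu^2d)$.

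If $\omega=\infty$, substitution shows that $\mathbf v=-\tilde{\mathbf X}(\tilde{\mathbf X}^\top\tilde{\mathbf X}+s\gamma\mathbf Q)^{-1}\mathbf x_1$. By (F2), $\tilde{\mathbf X}^\top\tilde{\mathbf X}=(n/d)(\mathbf I+o(1))$, so $\|\mathbf v\|^2=(1+o(1))d/n$.

For $n\to\infty$, (F4) now yields
$$\min_iq_i=1+o(1)-(1+o(1))\cdot\begin{cases}\sqrt{2n\ln n/(\mu^2d)},&\omega=0,\\ \sqrt{2d\ln n/n},&\omega=\infty.\end{cases}$$
The first square root increases in $n$ and crosses 1 at $(1+o(1))n_1$. The second decreases and crosses 1 at $(1+o(1))n_2$. This proves the theorem for $n\le d^{5/4}$.

*Step 4.* Let $d^{5/4}<n\le d^{8/5}$. Consider the trial vector
$$\mathbf z^*=(\mathbf q^*,\mathbf 0,-\gamma\sqrt n),\qquad \mathbf q^*=\mathbf 1-\frac n{2\gamma d}\,\mathbf r .$$
Delete word $i$ and substitute this vector into the deleted system. The three blocks of the residual are
$$\Big(\sum_{k\ne i}\Delta_{jk}q_k^*\Big)_{j\ne i},\qquad \frac1{\sqrt n}\sum_{k\ne i}q_k^*\mathbf g_k,\qquad \frac1{\sqrt n}\Big(\sum_{k\ne i}q_k^*-n\Big).$$
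We have $|q_k^*|\le L(1+\tau)$, $\mathbb E[q_k^*\mathbf g_k]=\mathbf 0$ and $\mathbb E[q_k^*]=1$. By Lemma 2.2 and (F1), the residual has norm at most
$$L(1+\tau)(\delta\sqrt n+\sqrt d)\le Ld^{-1/10}\sqrt n .$$
By Step 1, the same bound holds for $\|\mathbf a^{(i)}\|$ and $|\lambda^{(i)}+\gamma\sqrt n|$. Since $b_i+\gamma=\gamma q_i^*$, formulas (5.1) and (5.2) give
$$q_i=(1+o(1))(q_i^*+o(1))$$
uniformly in $i$. Finally, by (F4),
$$\min_iq_i^*=1-(1+o(1))\frac{n\sqrt{\ln n}}{\gamma\,d^{3/2}} .$$
The last fraction increases in $n$ and crosses 1 at $(1+o(1))n_3$. This proves the remaining cases. □

## References

[1] J. Andreas, M. Rabinovich, D. Klein, M.I. Jordan, *On the accuracy of self-normalized log-linear models.* arXiv:1506.04147 (2015).

[2] S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski, *A latent variable model approach to PMI-based word embeddings.* Trans. Assoc. Comput. Linguistics, 4 (2016), 385–399.

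[3] Zh. Assylbekov, R. Takhanov, *Context vectors are reflections of word vectors in half the dimensions.* J. Artif. Intell. Res., 66 (2019), 225–242.

[4] Z.D. Bai, Y.Q. Yin, *Convergence to the semicircle law.* Ann. Probab., 16 (1988), 863–875.

[5] H. Bercovici, D. Voiculescu, *Regularity questions for free convolution.* Oper. Theory Adv. Appl., 104 (1998), 37–47.

[6] P. Bizeul, J. Najim, *Positive solutions for large random linear systems.* Proc. Amer. Math. Soc., 149 (2021), 2333–2348.

[7] S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities.* Oxford University Press, 2013.

[8] X. Cheng, A. Singer, *The spectrum of random inner-product kernel matrices.* Random Matrices Theory Appl., 2 (2013), no. 4, 1350010.

[9] N. El Karoui, *The spectrum of kernel random matrices.* Ann. Statist., 38 (2010), 1–50.

[10] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$.* Lecture Notes in Math., 1317 (1988), 84–106.

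[11] S. Janson, *Gaussian Hilbert spaces.* Cambridge University Press, 1997.

[12] C. Kaushik, J. Romberg, V. Muthukumar, *A general technique for approximating high-dimensional empirical kernel matrices.* arXiv:2511.03892 (2025).

[13] S. Khalife, D. Gonçalves, Y. Allouah, L. Liberti, *Further results on latent discourse models and word embeddings.* J. Mach. Learn. Res., 22 (2021).

[14] K. Mynbaev, Zh. Assylbekov, *Convergence of the partition function in the static word embedding model.* Eurasian Math. J., 13 (2022), no. 4, 70–81.

[15] L. Pastur, V. Vasilchuk, *On the law of addition of random matrices.* Comm. Math. Phys., 214 (2000), 249–286.

[16] M. Rudelson, R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices.* Adv. Math., 218 (2008), 600–633.

[17] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in: Eldar, Y., Kutyniok, G. (Eds.), Compressed Sensing: Theory and Applications. Cambridge University Press, 2012, 210–268.
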